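\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\auc}{\mathrm{AUC}}
\newcommand{\iauc}{\mathrm{IAUC}}
\newcommand{\roc}{\mathrm{ROC}}
\newcommand{\iroc}{\mathrm{IROC}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}

\title{Does Label Noise Slow Down Recursive Median Splits?\\ Sharp Depth Bounds for Continuous Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The {\sc CRank} algorithm of Cl\'emen\c{c}on and Achab orders a feature space by recursively classifying a continuous label as above or below its local median. With noiseless labels it halves every cell. With noisy labels even its ideal splits can be arbitrarily unbalanced. We ask whether noise can force the tree to be deeper, and we show that, under the monotone likelihood ratio property alone, the answer depends on the criterion. For the Kendall $\tau$ it cannot: the worst-case regret at depth $J$ is exactly $2^{-J-1}$, the noiseless value, and no method with $2^J$ score levels has a better worst case. For the integrated $\auc$ it can: the worst-case regret has exact order $(4/9)^J$, against $O(J4^{-J})$ without noise. The Kendall bound persists for inexact medians and classifiers, whose errors enter additively. If one only assumes that an optimal scoring function exists, the algorithm may fail to converge.
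\end{abstract}

\section{Introduction}

In \textit{continuous ranking}, one seeks a scoring function $s$ that orders observations $X$ as nearly as possible like their unobserved real labels $Y$. The problem was formulated in \cite{CA17}, where accuracy is measured by the Kendall $\tau$ or by the integrated $\roc$ curve and its area ($\iroc$ and $\iauc$); see \cite{Werner} for a survey and \cite{GW22} for related criteria. The same article proposed {\sc CRank}, which splits each cell of a tree by predicting whether $Y$ exceeds its median in that cell. The analysis of the algorithm, and of its link with the optimal $\iroc$ curve, was left open there, and we know of no published guarantee for it.

When $Y$ is a function of $X$, perfect classifiers cut each cell into equal halves, and $J$ levels leave a fraction $2^{-J}$ of the pairs unsorted. Noise has two opposite effects. It lowers the cost of an unsorted pair, since the best rule often misranks that pair too. It also unbalances the tree: the two labels are equally frequent, but the Bayes classifier may send nearly all of the cell to one child. Is the noiseless problem the one that requires the deepest tree?

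The closest earlier results concern recursive approximation of one fixed object. In bipartite ranking, {\sc TreeRank} approximates a smooth optimal $\roc$ curve at the rate $4^{-J}$, see \cite{CV09}. Its splitting rule is the chord rule for convex curves, which is analyzed without smoothness in \cite{Rote}. Sharp geometric rates for splitting a bounded random variable at successive means or medians are given in \cite{ZL25}. For real labels, ranking guarantees are known for other procedures, such as pairwise empirical risk minimization \cite{CLV08} and least squares trees \cite{LL24}. None of this applies to {\sc CRank}, which changes the binary label, and hence the target $\roc$ curve, at every node.

Our purpose is to determine the worst case of {\sc CRank} over all distributions with monotone likelihood ratio, with no smoothness or margin condition. The Kendall regret is at most $2^{-J-1}$, and this constant is optimal. The worst-case $\iauc$ regret is $(4/9)^J$ up to universal factors. Both proofs attach to each cell a potential, built from the two inherited medians that enclose it, whose sum over a level contracts. The idea of an enclosing quantity comes from the triangle between a chord and two tangents in \cite{Rote}. The potentials and their contraction inequalities are, to our knowledge, new.

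Section \ref{sec:prelim} sets out the framework. The Kendall $\tau$ is treated in section \ref{sec:kendall}, the $\iauc$ in section \ref{sec:iauc}, and trees learnt from data in section \ref{sec:inexact}. All proofs are in the Appendix.

\section{Notation and Preliminaries}\label{sec:prelim}

We write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$, and $\I$ for indicator functions. The notation $u\lesssim v$ means $u\le cv$ for a universal constant $c$.

\subsection{The probabilistic framework}

Let $(X,Y)$ take values in $\X\times\mathbb{R}$, with $\X\subset\mathbb{R}^d$, and let $(X',Y')$ be an independent copy. We assume that the conditional laws $P_x$ of $Y$ given $X=x$ have no atoms, so that noiseless labels appear as a limit. Let $F$ be the cdf of $Y$ and let $\eta_y(x)=P_x((y,\infty))$. We write $x\preceq x'$ when $P_x$ is below $P_{x'}$ in the likelihood ratio order, that is, when
$$P_x(I')P_{x'}(I)\le P_x(I)P_{x'}(I')\quad\text{for all disjoint intervals $I,I'$ with $I$ to the left of $I'$.}$$

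\begin{definition}{\sc (Monotone likelihood ratio)}
The class $\mathcal{P}$ consists of the distributions for which there is a measurable $s^*:\X\to\mathbb{R}$ such that $s^*(x)\le s^*(x')$ implies $x\preceq x'$.
\end{definition}

This is assertion 4 of Proposition 1 in \cite{CA17}, written without densities. It holds for the exponential families considered there. It also holds when $Y=f(X)+\epsilon$, with $f$ measurable and $\epsilon$ independent of $X$ with a log-concave density. Everything below is invariant under strictly increasing transforms of $Y$, so we do not restrict $Y$ to $[0,1]$.

\smallskip
\noindent{\bf Performance measures.} As in \cite{CA17}, the Kendall $\tau$ of $s$ is
$$d_\tau(s)=\Prob\{(s(X)-s(X'))(Y-Y')>0\}+\tfrac12\Prob\{s(X)=s(X')\}.$$
Let $\auc_y(s)$ be the $\auc$ of $s$ for the binary label $\I\{Y>y\}$, ties counting one half, and let $\iauc(s)=\int\auc_y(s)\,dF(y)$. (This is Definition 2 in \cite{CA17}. The three-sample expression in Lemma 1 there differs from it by a weight $6F(1-F)$.) Put
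$$k(x,x')=\E[\sgn(Y'-Y)\mid X=x,X'=x'].$$
Conditioning on $(X,X')$ and symmetrizing gives
\begin{align}
d_\tau(s)&=\frac12+\frac12\,\E[\sgn(s(X')-s(X))\,k(X,X')],\label{eq:tau}\\
\auc_y(s)&=\frac12+\frac{\E[\sgn(s(X')-s(X))\,(\eta_y(X')-\eta_y(X))]}{4F(y)(1-F(y))}.\label{eq:auc}
\end{align}
On $\mathcal{P}$ these criteria are all maximized by $s^*$, with values $d_\tau^*$, $\auc_y^*$ and $\iauc^*$. The \textit{regret} of $s$ is its gap to the maximum. Since the optimal $\iroc$ curve dominates every other one, the $\iauc$ regret is the $L^1$ distance from $\iroc_s$ to $\iroc^*$.

\subsection{The {\sc CRank} algorithm}

Consider a complete binary tree $\T$ of depth $J$ with root $\X$. Each internal cell $C$ carries a threshold $y_C\in\mathbb{R}$ and is partitioned into a lower child $C^-$ and an upper child $C^+$. The score $s_\T$ is constant on each leaf and ranks $C^+$ above $C^-$ for every $C$. We write $m(C)=\Prob\{X\in C\}$, and $\Prob_C,\E_C$ for conditioning on $X\in C$. Cells of probability zero are disregarded.

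{\sc CRank} takes for $y_C$ an empirical median of the labels in $C$, and for $C^+$ the region where a trained classifier predicts $Y>y_C$. We first study its population version.

\begin{definition}{\sc (Exact tree)}
The tree $\T$ is exact if, at each internal cell, $\Prob_C\{Y>y_C\}=1/2$ and the split is a Bayes classifier: $\eta_{y_C}\ge1/2$ on $C^+$ and $\eta_{y_C}\le1/2$ on $C^-$.
\end{definition}

\section{The worst case for the Kendall $\tau$}\label{sec:kendall}

For this criterion, the imbalance that noise creates is always compensated by the lower cost of unsorted pairs.

\begin{theorem}\label{thm:kendall}
For every distribution in $\mathcal{P}$ and every exact tree of depth $J\ge0$,
$$d_\tau^*-d_\tau(s_\T)\le 2^{-J-1}.$$
Conversely, for every $\delta>0$ there is a distribution in $\mathcal{P}$ under which every scoring function with at most $2^J$ values has regret at least $2^{-J-1}-\delta$.
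\end{theorem}

Exact {\sc CRank} is therefore minimax among all methods with $2^J$ score levels, including those that know the distribution.

One might hope to replace $\mathcal{P}$ by the assumption that an optimal scoring rule exists in the sense of \cite{CA17}, namely an $s^*$ such that $\eta_y(x)<\eta_y(x')$ implies $s^*(x)<s^*(x')$ for all $y$. This is not possible.

\begin{proposition}\label{prop:fail}
For every $\delta\in(0,1/2)$, there is a distribution with a density and an optimal scoring rule under which every exact tree, of any depth, has Kendall regret at least $(1-2\delta)^4/4$.
\end{proposition}

\begin{remark}{\sc (Two different assumptions)}
Proposition 1 in \cite{CA17} lists the existence of an optimal rule and the monotone likelihood ratio property as equivalent. The two results above show that the former is strictly weaker, and that the difference matters for the algorithm.
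\end{remark}

\section{The worst case for the integrated $\auc$}\label{sec:iauc}

The $\iauc$ gives much weight to extreme thresholds, so a single large cell at one end of the ranking is costly. Such a cell arises in a simple regression model.

\begin{example}\label{ex:geo}{\sc (Exponential noise)}
Fix $\theta\in(1/2,2/3)$ and set $\rho=2-1/\theta\in(0,1/2)$. Let $X$ be uniform on $(0,1]$ and $N=\lfloor\log X/\log\theta\rfloor$. Let $Y=-N+\epsilon$, where $\epsilon$ is independent of $X$ and $\Prob\{\epsilon>t\}=\rho^t$ for $t\ge0$. This distribution is in $\mathcal{P}$, with $s^*(x)=x$, and
$$\Prob\{Y>-j\mid N\ge j\}=\sum_{i\ge0}(1-\theta)\theta^i\rho^i=\frac12 .$$
So $-j$ is the unique median in the cell $\{N\ge j\}$. Moreover $\eta_{-j}=1$ on $\{N=j\}$ and $\eta_{-j}\le\rho<1/2$ on $\{N>j\}$. By induction, the lowest leaf of every exact tree of depth $J$ is $\{N\ge J\}$, which has probability $\theta^J$.
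\end{example}

The next result shows that this model, with $\theta$ close to $2/3$, is the worst one up to a constant factor.

\begin{theorem}\label{thm:iauc}
For every distribution in $\mathcal{P}$ and every exact tree of depth $J\ge0$, the following bounds hold.
\begin{enumerate}
\item Whenever $0<F(y)<1$, we have $\displaystyle \auc_y^*-\auc_y(s_\T)\le\frac{(4/9)^J}{2F(y)(1-F(y))}$.
\item We have $\iauc^*-\iauc(s_\T)\lesssim(4/9)^J$.
\end{enumerate}
In Example \ref{ex:geo}, $\iauc^*-\iauc(s_\T)\ge\theta^{2J}/80$. Hence the supremum over $\mathcal{P}$ of the $\iauc$ regret has exact order $(4/9)^J$.
\end{theorem}

The first assertion says that one tree approximately solves every bipartite subproblem, including those at thresholds that it never used.

\begin{remark}\label{rk:balanced}{\sc (Comparison with balanced trees)}
Suppose that $s^*(X)$ has no atoms, and cut it into $2^J$ intervals of equal probability, as {\sc CRank} does without noise. The resulting $\iauc$ regret is $\lesssim(J+1)4^{-J}$, see the Appendix. Noise can thus multiply the depth needed for a given small $\iauc$ regret by $\log4/\log(9/4)\approx1.71$. The same balanced tree satisfies the bound of Theorem \ref{thm:kendall} trivially. The content of that theorem is that {\sc CRank} satisfies it without being balanced.
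\end{remark}

\section{Inexact splits and learning from data}\label{sec:inexact}

We now allow arbitrary thresholds and splits. At an internal cell $C$, let $\gamma_C=2\eta_{y_C}-1$ and
$$\delta(C)=|\E_C\,\gamma_C(X)|,\qquad e(C)=\E_C\big[(\gamma_C)_+\I_{C^-}+(\gamma_C)_-\I_{C^+}\big].$$
The first quantity measures how far $y_C$ is from a median. The second is the excess classification risk of the split for the label $\I\{Y>y_C\}$, given $X\in C$.

\begin{theorem}\label{thm:robust}
For every distribution in $\mathcal{P}$ and every tree of depth $J$,
$$d_\tau^*-d_\tau(s_\T)\le2^{-J-1}+25\,\mathcal{E},\qquad\text{where}\quad\mathcal{E}=\sum_{C\text{ internal}}m(C)^2\big(\delta(C)+e(C)\big).$$
\end{theorem}

The tree need not be close to an exact one, and errors near the root are not amplified further down. As a result, the estimation error grows polynomially with the depth.

\begin{corollary}\label{cor:vc}
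Let the distribution be in $\mathcal{P}$, and let $\mathcal{G}$ be a class of sets with {\rm VC} dimension $1\le v<\infty$ that contains $\{\eta_y>1/2\}$ for all $y$ and meets the usual measurability conditions. Run {\sc CRank} on $n\ge2$ independent observations, minimizing the empirical classification error over $\mathcal{G}$ in each cell. For any $\alpha\in(0,1)$, with probability at least $1-\alpha$,
$$d_\tau^*-d_\tau(s_\T)\le2^{-J-1}+cJ\sqrt{\frac{vJ\log n+\log(1/\alpha)}{n}},$$
where $c$ is universal.
\end{corollary}

The choice $J=\lceil\frac12\log_2n\rceil$ gives the rate $n^{-1/2}$ up to logarithmic factors, without pruning. For instance, half-spaces can serve as $\mathcal{G}$ in any monotone single-index model with additive log-concave noise.

\section{Conclusion}

Under a monotone likelihood ratio, each level of {\sc CRank} divides the worst-case Kendall regret by exactly $2$, as it does without noise. The worst-case $\iauc$ regret decays like $(4/9)^J$, which is slower than without noise. We have not determined the best constant in front of $(4/9)^J$, and our bounds for inexact splits concern the Kendall $\tau$ only.

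\section*{Appendix - Technical Proofs}

Replacing $Y$ by $-Y$ preserves $\mathcal{P}$ and exchanges upper and lower children. We refer to this as \textit{reflection}.

\subsection*{Preliminary results}

\begin{lemma}\label{lem:pair}
Let $x\preceq x'$ and $y<b\le+\infty$. Then
\begin{gather}
0\le\eta_y(x')-\eta_y(x)\le k(x,x')\le1-4\eta_y(x)(1-\eta_y(x')),\label{eq:p1}\\
0\le\eta_y(x)\eta_b(x')-\eta_y(x')\eta_b(x)\le k(x,x'),\label{eq:p2}\\
(1-\eta_y(x'))(1-\eta_b(x))\le(1-\eta_y(x))(1-\eta_b(x')).\label{eq:p3}
\end{gather}
\end{lemma}

\begin{proof}
Inequality \eqref{eq:p3} and the lower bounds $0$ in \eqref{eq:p1} and \eqref{eq:p2} follow from the definition of $\preceq$, applied to adjacent intervals. The same definition gives the classical fact that the continuous curve $t\mapsto(\eta_t(x),\eta_t(x'))$, which joins $(0,0)$ and $(1,1)$, is concave.

The area under this curve is $(1+k)/2$, where $k=k(x,x')$. So the convex region between the curve and the diagonal has area $k/2$. Let $(u,u')$ be the point with parameter $y$. The region contains the triangle with vertices $(0,0)$, $(u,u')$ and $(1,1)$, and the one with vertices $(0,0)$, $(u,u')$ and $(\eta_b(x),\eta_b(x'))$. Their areas give the two lower bounds on $k$.

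Finally, suppose $u(1-u')>0$. A supporting line at $(u,u')$ cuts from the unit square a right triangle that lies above the curve and contains $[0,u]\times[u',1]$. The triangle has at least twice the area of this rectangle, so $(1-k)/2\ge2u(1-u')$.
\end{proof}

On $\mathcal{P}$ any two points are comparable. By \eqref{eq:p1}, if $\eta_y(x)=\eta_y(x')=1/2$ for some $y$, then $k(x,x')=0$ and hence $P_x=P_{x'}$. In an exact tree, it follows that $x\preceq x'$ whenever $x\in C^-$ and $x'\in C^+$, however ties are broken.

\smallskip
\noindent{\bf Inherited thresholds.} For a cell $C$ of any tree, let $a_C$ be the threshold at the last upward step on the path from the root to $C$, and $b_C$ the threshold at the last downward step. If there is no such step, put $a_C=-\infty$ or $b_C=+\infty$ respectively. Define
\begin{gather*}
A(C)=\E_C(2\eta_{a_C}-1)_+,\qquad B(C)=\E_C(1-2\eta_{b_C})_+,\\
\nu(C)=\E_C(2\eta_{a_C}-1)_-+\E_C(1-2\eta_{b_C})_-,\qquad \tau(C)=\E\big[\,|k(X,X')|\;\big|\;X,X'\in C\big].
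\end{gather*}
Then $A,B\in[0,1]$, with $A=B=1$ at the root. In an exact tree $\nu=0$. Put $\varphi(t)=1-(1-t)^2$ and $Q(p,t)=p^2-(p-t)^2$, so that $Q(p,t)=p^2\varphi(t/p)$ for $p>0$. Our first potential is
$$V(C)=m(C)^2\,\varphi\big(\min(A(C),B(C))\big).$$

\begin{lemma}\label{lem:leaf}
On $\mathcal{P}$, every cell satisfies $\tau(C)\le\varphi(\min(A(C),B(C)))+2\nu(C)$.
\end{lemma}

\begin{proof}
For $x\preceq x'$, let $\beta=1-2\eta_{b_C}(x)$ and $\beta'=1-2\eta_{b_C}(x')$. By \eqref{eq:p1} (or trivially, if $b_C=\infty$),
$$|k(x,x')|\le1-(1-\beta)(1+\beta')\le\beta_++\beta'_-\le1-(1-\beta_+)(1-\beta'_+)+\beta_-+\beta'_-.$$
The last bound is symmetric in $x$ and $x'$, so it holds for all pairs. Averaging gives $\tau\le\varphi(B)+2\nu$. Reflection gives the bound with $A$.
\end{proof}

\begin{lemma}\label{lem:scalar}
Let $p+q=1$, $0\le g\le\min(p,q)$, $h\ge0$ and $B\in[0,1]$. If $(p+g)B\ge g+h$, then
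$$Q(q,g)+Q(p,\min(g,h))\le\varphi(B)/2.$$
\end{lemma}

\begin{proof}
We may assume $g>0$ and, after decreasing $h$, that $h\le g$. Since $\varphi$ increases on $[0,1]$, it suffices to prove
$$Q(q,g)+p^2-(p-h)^2\le\frac12\left(1-\frac{(p-h)^2}{(p+g)^2}\right).$$
Both sides are affine in $(p-h)^2$, so only $h=g$ and $h=0$ need checking.

For $h=g$, the left side is $\varphi(2g)/2$ and the right side is $\varphi(2g/(p+g))/2$. The inequality holds because $2g\le2g/(p+g)\le1$.

For $h=0$, put $t=2p+g$. The inequality becomes $2(2-t)(p+g)^2\le t$. From $g\le p$ we get $p+g\le2t/3$, so its left side is at most $\frac89t^2(2-t)\le\frac89t$.
\end{proof}

\noindent{\bf One exact split.} At an internal cell $C$ of an exact tree, write $y=y_C$, $b=b_C$ and
$$p=m(C^+)/m(C),\qquad q=1-p,\qquad g=\E_C(\gamma_C)_+=\E_C(\gamma_C)_-.$$
Then $pA(C^+)=qB(C^-)=g\le\min(p,q)$. If $g=0$, then $P_x$ is almost surely constant on $C$, and $\min(A,B)=0$ for the children. If $g>0$, then $a_C<y<b$, and we set
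$$z=A(C^+)=g/p,\qquad w=B(C^+),\qquad z'=B(C^-)=g/q,\qquad w'=A(C^-).$$
Integrate the middle term of \eqref{eq:p2} over $x\in C$ and $x'\in C^+$. The part $x\in C^+$ vanishes by antisymmetry, and the rest is nonnegative. Hence
$$\Prob_C\{Y>b\}\,\Prob_{C^+}\{Y>y\}\le\Prob_C\{Y>y\}\,\Prob_{C^+}\{Y>b\},$$
that is, $(1-B(C))(1+z)\le1-w$. Together with its reflection, this reads
\begin{equation}\label{eq:split}
B(C)\ge\frac{z+w}{1+z},\qquad A(C)\ge\frac{z'+w'}{1+z'}.
\end{equation}

\subsection*{Proof of Theorem \ref{thm:kendall}}

We claim that $V(C^-)+V(C^+)\le V(C)/2$ at every internal cell. This is clear if $g=0$. Otherwise, by reflection, assume $B(C)\le A(C)$. With $h=pw$, \eqref{eq:split} gives $(p+g)B(C)\ge g+h$. Lemma \ref{lem:scalar} then yields
$$V(C^-)+V(C^+)\le m(C)^2\big[Q(q,g)+Q(p,\min(g,h))\big]\le V(C)/2.$$
Pairs in different leaves are correctly ordered, and $V(\X)=1$. So, by \eqref{eq:tau} and Lemma \ref{lem:leaf},
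$$2(d^*_\tau-d_\tau(s_\T))=\sum_{C\text{ leaf}}m(C)^2\tau(C)\le\sum_{C\text{ leaf}}V(C)\le2^{-J}.$$

For the converse, let $Y=\lfloor2^KX\rfloor+U$, with $X$ and $U$ independent and uniform on $[0,1)$. This distribution is in $\mathcal{P}$ and $d_\tau^*=1-2^{-K-1}$. If $s$ has at most $2^J$ values, then $\Prob\{s(X)=s(X')\}\ge2^{-J}$, so $d_\tau(s)\le1-2^{-J-1}$. Take $K$ large. \qed

\subsection*{Proof of Proposition \ref{prop:fail}}

Let $X$ and $U$ be independent and uniform on $[0,1]$, and let $c(x)=(x-1+\delta)_+$. Given $X=x$, let $Y$ equal $x+\delta U-3$ or $x+\delta U+3$, each with probability $(1-\delta)/2$. With the remaining probability $\delta$, draw $Y$ from the density $1+c(x)(2y-1)$ on $[0,1]$. Each component is stochastically nondecreasing in $x$. Hence $s^*(x)=x$ is an optimal rule, and it maximizes \eqref{eq:tau}.

For $y\in[0,1]$ we have $\eta_y(x)=(1-\delta)/2+\delta\{1-y+c(x)y(1-y)\}$. In any cell $C$ the median is therefore unique and lies in $(0,1)$, and
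$$\eta_{y_C}(x)-\tfrac12=\delta\,y_C(1-y_C)\big(c(x)-\E_C\,c(X)\big).$$
If $C=[0,t]$ with $t>1-\delta$, then $0<\E_C\,c(X)<c(t)$. So, up to an endpoint, $C^-=[0,t']$ with $t'>1-\delta$. Thus $[0,1-\delta]$ is never split. For $x,x'$ in this interval with $x'-x>\delta$, we have $k(x,x')=(1-\delta)^2/2$. Such pairs, in either order, have probability $(1-2\delta)^2$. By \eqref{eq:tau}, the regret is at least $(1-\delta)^2(1-2\delta)^2/4$. \qed

\subsection*{Proof of Theorem \ref{thm:iauc}}

For a cell $D$, let
$$R_D(y)=\sum_{C\text{ leaf under }D}\E\big[|\eta_y(X)-\eta_y(X')|\,\I\{X,X'\in C\}\big],$$
and put $R=R_\X$. The leaves are correctly ordered, so \eqref{eq:auc} gives
\begin{equation}\label{eq:regret}
\auc_y^*-\auc_y(s_\T)=\frac{R(y)}{4F(y)(1-F(y))},\qquad
\iauc^*-\iauc(s_\T)=\frac14\int R\,\frac{dF}{F}+\frac14\int R\,\frac{dF}{1-F}.
\end{equation}
Our second potential is $W(C)=m(C)^3\psi(C)$, where
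$$\psi=\frac{AB}{A+B-AB}\qquad(\psi=0\text{ if }A=B=0).$$
Note that $\frac12\min(A,B)\le\psi\le\min(A,B)$. Hence $\tau\le4\psi$ by Lemma \ref{lem:leaf}. Put $\kappa=8/27$.

\begin{lemma}\label{lem:cubic}
At every internal cell of an exact tree, $W(C^-)+W(C^+)\le\kappa W(C)$. If $\psi(C)\le1/10$, then also $p^2\psi(C^+)+q^2\psi(C^-)\le\frac5{18}\psi(C)$.
\end{lemma}

\begin{proof}
Assume $g>0$, the other case being clear. Let $\lambda=w/(z+w-zw)\in[0,1]$, so that $\psi(C^+)=z\lambda$. Define $\lambda'$ from $(z',w')$ in the same way, and put $H=p\lambda+q\lambda'$. Then
$$p^2\psi(C^+)+q^2\psi(C^-)=gH.$$
By \eqref{eq:split}, $1/B(C)-1\le(1-w)/(z+w)\le(1-\lambda)/z$. Likewise $1/A(C)-1\le(1-\lambda')/z'$. Since $1/\psi=1/A+1/B-1$, we obtain
$$g\le(g+1-H)\,\psi(C).$$
Let $r=\min(p,q)\ge g$. Then
$$p^3\psi(C^+)+q^3\psi(C^-)\le(1-r)H(1+r-H)\,\psi(C)\le\frac{(1-r)(1+r)^2}{4}\,\psi(C)\le\frac8{27}\,\psi(C),$$
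the maximum being at $r=1/3$. If $\psi(C)\le1/10$, then $g\le\frac{10}9(1-H)\psi(C)$, and so $gH\le\frac5{18}\psi(C)$.
\end{proof}

\noindent{\bf Assertion 1.} Let $\Delta_D(y)$ be the oscillation of $\eta_y$ on $D$, and let $S(D)$ be the sum of $W$ over the leaves under $D$. For a leaf $C$, \eqref{eq:p1} gives
$$R_C(y)\le m(C)^2\min\big(4\psi(C),\Delta_C(y)/2\big)\le2\,W(C)^{2/3}\Delta_C(y)^{1/3}.$$
The leaves under $D$ are ordered by $\preceq$, so their oscillations sum to at most $\Delta_D(y)$. By H\"older's inequality,
\begin{equation}\label{eq:holder}
R_D(y)\le2\,S(D)^{2/3}\Delta_D(y)^{1/3}.
\end{equation}
Lemma \ref{lem:cubic} gives $S(\X)\le\kappa^J$. Hence $R(y)\le2(4/9)^J$, which proves the assertion.

\smallskip
\noindent{\bf Assertion 2.} By reflection, it suffices to bound $\int R\,dF/F$. The measure $dF/F$ has infinite mass, so we must locate the thresholds at which each part of the tree contributes.

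\smallskip
\textit{Step 1: cells with small $\psi$.} If $D$ is $L$ levels above the leaves, then
\begin{equation}\label{eq:weak}
S(D)\le(5/18)^L\,W(D)+7\kappa^L\big(m(D)^2\psi(D)\big)^{3/2}.
\end{equation}
To see this, call a cell weak if $\psi\le1/10$. Let $\mathcal{N}_0=\{D\}$, and let $\mathcal{N}_{\ell+1}$ consist of the children of the weak cells of $\mathcal{N}_\ell$. By Lemma \ref{lem:cubic},
$$\sum_{C\in\mathcal{N}_\ell}m(C)^2\psi(C)\le(5/18)^\ell m(D)^2\psi(D).$$
Thus the leaves in $\mathcal{N}_L$ contribute at most the first term of \eqref{eq:weak}. Every other leaf descends from a cell of some $\mathcal{N}_\ell$ that is not weak, and such a cell has $W\le\sqrt{10}\,(m^2\psi)^{3/2}$. These leaves contribute at most
$$\sqrt{10}\,\sum_{\ell<L}\kappa^{L-\ell}(5/18)^{3\ell/2}\big(m(D)^2\psi(D)\big)^{3/2}.$$
Since $(5/18)^{3/2}<\kappa/2$, this proves \eqref{eq:weak}.

\smallskip
\textit{Step 2: the lowest branch.} Let $C_0=\X$, $C_{i+1}=C_i^-$ and $D_i=C_i^+$. Let $I$ be the first index at which $g=0$, or $I=J$ if there is none. Then $R=R_{C_I}+\sum_{i<I}R_{D_i}$, and $R_{C_I}=0$ if $I<J$. Write $m_i=m(C_i)$, $b_i=b_{C_i}$, $B_i=B(C_i)$ and $z_i=A(D_i)$. We have $b_{i+1}=y_{C_i}<b_i$ for $i<I$. Since $A(C_i)=1$, we have $\psi(C_i)=B_i>0$ for $i\le I$. Normalize the potentials by setting
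$$\omega_i=\kappa^{-i}W(C_i),\qquad \zeta_i=\kappa^{-i-1}W(D_i),\qquad u_i=(9/4)^{i+1}m(D_i)^2\psi(D_i).$$
Then $\omega_0=1$, $\omega_{i+1}+\zeta_i\le\omega_i$ and $u_i\le\zeta_i^{2/3}$.

At the split of $C_i$, the inequality $q^2p\le\kappa/2$ gives
$$\frac{\omega_{i+1}}{\omega_i}=\frac{q^2pz_i}{\kappa B_i}\le\frac{z_i}{2B_i}.$$
By \eqref{eq:split}, $B_i\ge z_i/(1+z_i)$ and $\psi(D_i)\le B(D_i)\le2B_i-z_i\le2B_i(1-\omega_{i+1}/\omega_i)$. Using also $m_i^2B_i\le W(C_i)^{2/3}$, we deduce
\begin{equation}\label{eq:eff}
\frac{\omega_{i+1}}{\omega_i}\le\frac{1+z_i}{2},\qquad u_i\le\frac92\,\omega_i^{-1/3}(\omega_i-\omega_{i+1}).
\end{equation}
Next, for $i\le I$,
\begin{equation}\label{eq:mass}
m_i\le3\,(2/3)^i\,\omega_i^{-2}.
\end{equation}
Indeed, by \eqref{eq:eff}, a step with $z_j<1/2$ multiplies $\omega^2$ by at most $9/16<2/3$. If all steps before $i$ are of this kind, \eqref{eq:mass} follows from $m_i\le1$. Otherwise let $j<i$ be the last index with $z_j\ge1/2$. Then $B_j\ge1/3$, so $m_i\le m_j\le3^{1/3}(2/3)^j$, while $\omega_i^2\le(2/3)^{i-j-1}$. Again \eqref{eq:mass} follows.

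\smallskip
\textit{Step 3: labels in $C_i$ have low rank.} For $i\le I$, $x\in C_i$ and all $y$, we claim that
\begin{equation}\label{eq:tail}
\eta_y(x)F(y)\le t_i,\qquad\text{where } t_i=48\,(2/3)^i\,\omega_i^{-2}.
\end{equation}
Let $x'\in D_l$ with $l<i$. For $l<j<i$, every point of $D_j$ lies between $x$ and $x'$ for $\preceq$. Also $\Prob_{D_j}\{Y>b_{j+1}\}=(1+z_j)/2$ and $\Prob_{D_j}\{Y>b_j\}\le1/2$. Averaging \eqref{eq:p2} and \eqref{eq:p3} over $D_j$, and using $1-z_j\le1/(1+z_j)$, we get
$$\eta_{b_j}(x)\le\frac{\eta_{b_{j+1}}(x)}{1+z_j},\qquad1-\eta_{b_{j+1}}(x')\le\frac{1-\eta_{b_j}(x')}{1+z_j}.$$
Chain the first inequality over those $j$ with $b_j\le y$, and the second over those with $b_{j+1}>y$. These two sets are disjoint and miss at most one $j$ with $l<j<i$. That index and the index $j=l$ each cost a factor at most $2$. With \eqref{eq:eff}, this gives
$$\eta_y(x)(1-\eta_y(x'))\le4\prod_{j=l}^{i-1}\frac1{1+z_j}\le4\cdot2^{l-i}\,\frac{\omega_l}{\omega_i}.$$
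Now integrate over $x'\in\X=C_i\cup\bigcup_{l<i}D_l$ and use \eqref{eq:mass}:
$$\eta_y(x)F(y)\le\sum_{l\le i}4\,m_l\,2^{l-i}\,\frac{\omega_l}{\omega_i}\le12\,(2/3)^i\,\omega_i^{-2}\sum_{l\le i}(3/4)^{i-l}\le t_i.$$

\smallskip
\textit{Step 4: the cells $D_i$.} If $\zeta_i=0$, then $R_{D_i}=0$, so assume $\zeta_i>0$. For $x\in D_i$ we have $F(y)\ge m_{i+1}(1-\eta_y(x))$, because $C_{i+1}$ lies below $x$. Together with \eqref{eq:tail}, this gives $\Delta_{D_i}\le\min(1,F/m_{i+1},t_i/F)$. Since $t_i\ge m_{i+1}$, \eqref{eq:holder} yields
$$\int R_{D_i}\,\frac{dF}{F}\le2\,S(D_i)^{2/3}\sigma_i,\qquad\text{where }\sigma_i=6+\log(t_i/m_{i+1}).$$
There are two lower bounds on $m_{i+1}$. First, $m_{i+1}\ge W(C_{i+1})^{1/3}=(2/3)^{i+1}\omega_{i+1}^{1/3}$. Second, $W(D_i)\le m_i^3p^2g\le m_i^2m_{i+1}$, so \eqref{eq:mass} gives $m_{i+1}\gtrsim(2/3)^i\zeta_i\,\omega_i^4$. As $\omega_i\ge\max(\omega_{i+1},\zeta_i)$, we obtain
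\begin{equation}\label{eq:sigma}
\sigma_i\lesssim1+\log\frac1{\max(\omega_{i+1},\zeta_i)},\qquad\text{and hence}\qquad\zeta_i^{2/3}\sigma_i\lesssim\zeta_i^{1/2}\le\omega_i^{1/2}\le1.
\end{equation}
Apply \eqref{eq:weak} with $L=J-i-1$, noting that $5/18=\frac{15}{16}\kappa$:
$$\sum_{i<I}\int R_{D_i}\,\frac{dF}{F}\lesssim(4/9)^J\Big[\sum_{i<I}(15/16)^{2(J-i-1)/3}\,\zeta_i^{2/3}\sigma_i+\sum_{i<I}u_i\sigma_i\Big].$$
The first sum is bounded by \eqref{eq:sigma}. In the second, consider first the indices with $\omega_{i+1}<\omega_i/2$. They satisfy $u_i\sigma_i\le\zeta_i^{2/3}\sigma_i\lesssim\omega_i^{1/2}$, and $\omega_i$ decreases geometrically along them, so their total is bounded. By \eqref{eq:eff} and \eqref{eq:sigma}, the other indices contribute at most a constant times
$$\sum_{i<I}(\omega_i-\omega_{i+1})\,\omega_i^{-1/3}\Big(1+\log\frac2{\omega_i}\Big)\le\int_0^1t^{-1/3}\Big(1+\log\frac2t\Big)dt<\infty.$$

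\smallskip
\textit{Step 5: the lowest leaf.} Suppose $I=J$, and write $W=W(C_J)$. We have
$$R_{C_J}\le\min(4m_J^2B_J,\;2m_JF)\le\sqrt{8WF}.$$
Use this bound where $F\le W^{1/3}$. Elsewhere use $R_{C_J}\le2W^{2/3}\min(1,t_J/F)^{1/3}$, which follows from \eqref{eq:holder} and \eqref{eq:tail}. Since $t_J/W^{1/3}=48\,\omega_J^{-7/3}$,
$$\int R_{C_J}\,\frac{dF}{F}\lesssim(4/9)^J\,\omega_J^{2/3}\Big(1+\log\frac1{\omega_J}\Big)\lesssim(4/9)^J.$$
This completes the proof of assertion 2.

\smallskip
\noindent{\bf The lower bound.} In Example \ref{ex:geo}, $F(-j)=\theta^j/2$ for all integers $j\ge0$. For $y\in[-J-1,-J]$, we have $\eta_y=1$ on $\{N=J\}$ and $\eta_y\le1/2$ on $\{N\ge J+2\}$. Both sets lie in the lowest leaf, so $R(y)\ge(1-\theta)\theta^{2J+2}$. By \eqref{eq:regret}, the regret is at least
$$\tfrac14(1-\theta)\,\theta^{2J+2}\log(1/\theta)\ge\theta^{2J}/80.$$
Letting $\theta\uparrow2/3$ at fixed $J$ gives the statement on the supremum. \qed

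\subsection*{Proof of the bound in Remark \ref{rk:balanced}}

The cells are ordered, so \eqref{eq:regret} applies. They have probability $2^{-J}$ and their oscillations sum to at most $1$. Hence $R\le\min\{4^{-J},\,2^{1-J}F,\,2^{1-J}(1-F)\}$, and integration gives the bound. \qed

\subsection*{Proof of Theorem \ref{thm:robust}}

\noindent{\bf Misordered pairs.} Fix an internal cell $C$ and write $\gamma=\gamma_C$. If $x'\preceq x$, then \eqref{eq:p1} gives $k(x',x)\le1-(1+\gamma(x'))(1-\gamma(x))\le\gamma_+(x)+\gamma_-(x')$. Therefore
\begin{equation}\label{eq:mis}
\E\big[k_-(X,X')\,\I\{X\in C^-,X'\in C^+\}\;\big|\;X,X'\in C\big]\le e(C).
\end{equation}
Classify pairs by the cell at which they are separated. Then \eqref{eq:tau} and Lemma \ref{lem:leaf} give
\begin{equation}\label{eq:dec}
2(d^*_\tau-d_\tau(s_\T))\le\sum_{C\text{ leaf}}\big(V(C)+2m(C)^2\nu(C)\big)+4\mathcal{E}.
\end{equation}

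\noindent{\bf Inherited errors.} For every $j\le J$,
\begin{equation}\label{eq:inherit}
\sum_{C\text{ at depth }j}m(C)^2\nu(C)\le\sum_{D\text{ at depth}<j}m(D)^2e(D).
\end{equation}
Indeed, if $b_C$ is inherited from $D$, then $C\subset D^-$, and the corresponding part of $m(C)^2\nu(C)$ is at most $m(D)\,\E[(\gamma_D)_+\I_C]$. The thresholds $a_C$ are treated by reflection. Summing over the disjoint cells $C$ gives \eqref{eq:inherit}.

\smallskip
\noindent{\bf One inexact split.} Let $\delta,e,\nu$ be the values at $C$, and put $\xi=\delta+e+\nu$. We show that
\begin{equation}\label{eq:step}
V(C^-)+V(C^+)\le V(C)/2+22\,m(C)^2\xi.
\end{equation}
By reflection, assume $B=B(C)\le A(C)$. Let $p,q$ be as before, let $\beta=1-2\eta_{b_C}$, and set
$$g_1=\E_C[\gamma_+\I_{C^+}],\qquad g_2=\E_C[\gamma_-\I_{C^-}],\qquad g=\min(g_1,g_2),\qquad h=\E_C[\beta_+\I_{C^+}].$$
Then $|g_1-g_2|\le\delta+e$ and $g\le\min(p,q)$, and
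$$V(C^-)+V(C^+)\le m(C)^2\big[Q(q,g_2)+Q(p,\min(g_1,h))\big].$$
On $[0,p]$, the function $Q(p,\cdot)$ is nondecreasing and $2p$-Lipschitz, and it vanishes at $0$. If $y_C\ge b_C$, then $\gamma_+\le\beta_-$, so $g_1\le\nu$ and $g_2\le\xi$. In this case \eqref{eq:step} follows at once.

Suppose now that $y_C<b_C$. By \eqref{eq:p2}, for all $x,x'$,
$$(1+\gamma(x'))(1-\beta(x))\le(1+\gamma(x))(1-\beta(x'))+4k_-(x,x').$$
Integrate over $C^-\times C^+$ using \eqref{eq:mis}. Then add the integrals of the two products over $C^+\times C^+$, which are equal. This gives
$$\E_C[(1+\gamma)\I_{C^+}]\;\E_C[1-\beta]\le\E_C[1+\gamma]\;\E_C[(1-\beta)\I_{C^+}]+4e.$$
The left side is at least $(p+g)(1-B)-e$, and the right side is at most $p-h+\nu+2\delta+4e$. Hence
$$g(1-B)+h\le pB+5\xi.$$
Put $g_0=(g-10\xi)_+$ and $h_0=(h-5\xi)_+$. We check that $g_0(1-B)+h_0\le pB$. This is immediate if $h\ge5\xi$. Otherwise $h_0=0$, and it follows from $g_0\le p$ when $B\ge1/2$, and from $10\xi(1-B)\ge5\xi$ when $B<1/2$. So Lemma \ref{lem:scalar} applies to $(g_0,h_0)$. Since $g_1,g_2\le g_0+11\xi$ and $h\le h_0+11\xi$, the Lipschitz bound gives \eqref{eq:step}.

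\smallskip
\noindent{\bf Summation.} Let $V_j$ be the sum of $V$ at depth $j$. By \eqref{eq:inherit} and \eqref{eq:step}, $V_{j+1}\le V_j/2+22\mathcal{E}$, so $V_J\le2^{-J}+44\mathcal{E}$. By \eqref{eq:inherit} again, the right side of \eqref{eq:dec} is at most $2^{-J}+50\mathcal{E}$. \qed

\subsection*{Proof of Corollary \ref{cor:vc}}

Consider the events $\{X\in C,Y>y\}$, $\{X\in C,Y\le y\}$ and $\{X\in C,\;\I_G(X)\ne\I\{Y>y\}\}$. Here $y\in\mathbb{R}$, $G\in\mathcal{G}$, and $C$ is an intersection of fewer than $J$ sets of $\mathcal{G}$ or their complements. By Sauer's lemma, the $n$-th shatter coefficient $\mathcal{S}_n$ of this family satisfies $\log\mathcal{S}_n\lesssim vJ\log n$.

Let $\Gamma$ be the supremum over the family of the absolute difference between empirical and true probabilities. The Vapnik--Chervonenkis inequality \cite[Theorem 12.5]{DGL} states that $\Prob\{\Gamma>t\}\le8\mathcal{S}_ne^{-nt^2/32}$. So, with probability at least $1-\alpha$, we have $\Gamma\lesssim\sqrt{(vJ\log n+\log(1/\alpha))/n}$.

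Since $\mathcal{G}$ contains a Bayes classifier for each threshold, $m(C)e(C)\le2\Gamma$. The labels are almost surely distinct, so the empirical median satisfies $m(C)\delta(C)\le2\Gamma+2/n$. Both bounds also hold for cells with no data, whatever threshold and set of $\mathcal{G}$ are used there. The masses at each depth sum to $1$, so $\mathcal{E}\le J(4\Gamma+2/n)$. Theorem \ref{thm:robust} concludes the proof. \qed

\end{document}
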